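# IDENTIFYING THE ACTIVE SET OF A B-STATIONARY POINT AFTER A RANDOM TILT: MATCHING QUASI-POLYNOMIAL BOUNDS FOR STRONGLY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukushima and Tseng use an error bound to identify active constraints and thereby close the gap between M- and B-stationarity. For a strongly convex objective, a random tilt closes this gap almost surely. We determine what identification then costs for minimizing $f(x,y)-c^T(x-y)$ subject to $0\le x\perp y\ge0$, where $c\in\mathbb R^m$ is standard Gaussian. The function $f$ is given by a first-order oracle. Its inverse modulus of strong convexity, the Lipschitz constant of its gradient, and $\|\nabla f(0)\|$ are at most $m^C$. A randomized algorithm finds the active sets of a B-stationary point, with high probability, in $m^{O(\log m/\log\log m)}$ evaluations. If the constant $C$ is sufficiently large, then every randomized algorithm needs $m^{\Omega(\log m/\log\log m)}$ evaluations.

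**Key words.** MPEC, B-stationary point, active set identification, smoothed complexity, oracle lower bound

**AMS subject classifications.** 65K05, 68Q25, 90C33, 90C60

**1. Introduction.** In [9], Fukushima and Tseng introduced an $\epsilon$-active set method for mathematical programs with linear complementarity constraints (MPECs). Their erratum [10] shows that the proof of B-stationarity needs the active constraints of a cluster point to be identified. They obtain identification from the technique of [7] and an error bound at isolated M-stationary points, and they record a referee's view that isolatedness is benign. We ask how much work identification takes when such qualitative hypotheses are no longer in doubt. We study the MPEC

$$
\text{minimize}\quad f_c(z):=f(z)-c^Tw\qquad\text{subject to}\quad x_r\ge0,\ \ y_r\ge0,\ \ x_ry_r=0,\quad r=1,\dots,m, \tag{1}
$$

where $z=(x,y)$ and $w:=x-y$. The feasible set $\mathcal F$ is parametrized by $w$, so $c$ is an ordinary tilt of the implicit objective $f(w^+,w^-)$. For a parameter $\Lambda\ge m$, we assume the following.

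**A1.** $f$ is $\Lambda^{-1}$-strongly convex on $\mathbb R^{2m}$, $\nabla f$ is $\Lambda$-Lipschitz, and $\|\nabla f(0)\|\le\Lambda$.

**A2.** $c\sim N(0,I)$, independently of $f$.

A smaller variance reduces to A2 by a rescaling that affects only the bound on $\|\nabla f(0)\|$. An algorithm knows $c$ and $\Lambda$, and may evaluate $(f,\nabla f)$ at any points, feasible or not.

Call $x_r,y_r$ the *sides* of pair $r$, and put $\lambda_r=\partial f/\partial x_r-c_r$ and $\mu_r=\partial f/\partial y_r+c_r$. A point $z\in\mathcal F$ is *B-stationary for $(f,c)$* if

$$
x_r\lambda_r=y_r\mu_r=0\quad\forall r,\qquad\quad \lambda_r,\mu_r\ge0\ \text{ whenever } x_r=y_r=0. \tag{2}
$$

For $\sigma\in\{\pm1\}^m$, the *branch* $\mathcal F_\sigma$ is $\{z\in\mathcal F:\sigma_rw_r\ge0\ \forall r\}$. A B-stationary point minimizes $f_c$ on every branch containing it. Once such a branch is known, projected gradient steps converge to the point linearly.

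Problem (1) satisfies the uniform LICQ of [9]. Each M-stationary point minimizes $f_c$ on the subspace spanned by its positive sides, so there are finitely many. If one of them is not B-stationary, then some biactive pair $r$ has a zero multiplier. This forces $c_r$ to equal one of finitely many functions of the other entries of $c$. Hence, almost surely, every M-stationary point is B-stationary, and the error bound hypothesis of [10] holds vacuously.

Nevertheless, identification is not possible with polynomially many evaluations. For $\Lambda=m^C$ with $C$ a sufficiently large constant, its complexity under A1–A2 is

$$
m^{\Theta(\log m/\log\log m)}.
$$

The upper bound is Theorem 2.1. The lower bound, which is the main result, is Theorem 4.2. It holds even for naming a branch that contains a B-stationary point.

B-stationary cluster points are now known for several methods without an error bound [3, 11, 13, 16], and [15] gives finite termination with branch subproblems. These results do not give subexponential bounds on the cost of identification. The genericity theorems [17, 19] are likewise qualitative. Smoothed analysis [18] often turns genericity into polynomial bounds [1, 2]; see [5] for convex and gradient-dominated objectives. For local max-cut, [6] proves a quasi-polynomial bound by counting across scales, and Section 2 uses a count of similar flavor. A superpolynomial smoothed lower bound for a particular local search method appears in [14]. Our lower bound applies to all algorithms and needs no complexity assumption.

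**2. A randomized active-set algorithm.** The algorithm follows approximate solutions along a random walk of tilts that ends at $c$. In this section, $\Lambda$ is a sufficiently large integer and $f(0)=0$. Let $V_\sigma(c)$ and $z_\sigma(c)$ be the minimum and the minimizer of $f_c$ on $\mathcal F_\sigma$. By A1,

$$
-\Lambda^3-2\Lambda\|c\|^2\le V_\sigma(c)\le0. \tag{3}
$$

If $\|c\|\le\Lambda$, both can be computed to accuracy $\epsilon<1$ in $O(\Lambda^2\log(\Lambda/\epsilon))$ evaluations. Let $H$ be the least integer with $(\log_5\Lambda)^H>m$, and set

$$
s_i=\Lambda^{-20(i+1)},\quad \delta_i=\Lambda^9s_i,\quad \tau=s_{H-1},\quad N=\Lambda^{-3}\tau^{-2},\quad \eta=\delta_H^2/(4\Lambda).
$$

THE RANDOMIZED ACTIVE-SET ALGORITHM FOR MPEC (1).

*Step 0.* Draw $T$ uniformly from $\{N+1,\dots,2N\}$ and independent $\zeta^l\sim N(0,\tau^2I)$. Set $c^k=c-\sum_{l=k+1}^T\zeta^l$ for $0\le k\le T$. If some $\|c^k\|>\Lambda$, stop with failure.

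*Step 1.* For $k=0,\dots,T$, find $\sigma_k$ such that
$$
V_{\sigma_k}(c^k)\le V_\sigma(c^k)+\eta \tag{4}
$$
whenever $\sigma$ is one of $\sigma_0,\dots,\sigma_{k-1}$ or differs from $\sigma_k$ in one sign. To do so, start from a fixed branch, compute values to accuracy $\eta/4$, and move to such a $\sigma$ while the computed value drops by more than $\eta/2$.

*Step 2.* Compute $z_{\sigma_T}(c)$ to accuracy $\delta_H/3$. Declare active the sides whose computed values are below $\delta_H/2$.

THEOREM 2.1. *Under A1–A2, the algorithm uses $\Lambda^{O(1+\log m/\log\log\Lambda)}$ evaluations. With probability $1-O(H/\Lambda)$, the point $z_{\sigma_T}(c)$ is B-stationary and Step 2 returns its active sets.*

*Proof.* By (3), each search in Step 1 makes $O(\Lambda^3/\eta)$ moves, so the total cost is $\Lambda^{O(H)}$.

Consider instead the forward process in which $c^0\sim N(0,I)$, the $\zeta^l$, and $T$ are independent, and Step 1 is run for all $k\le3N$. Given $T$ and the $\zeta^l$, this shifts the law of $c^T$ by $\sum_{l\le T}\zeta^l$. Probabilities therefore change by at most $\sqrt{2Nm}\,\tau=O(1/\Lambda)$. By Doob's inequality, Step 0 fails with probability $O(1/\Lambda)$. It thus suffices to analyze the forward process.

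Let $z^k=z_{\sigma_k}(c^k)$ and $v_k=\mathbb EV_{\sigma_k}(c^k)\in[-2\Lambda^3,0]$. Fix $1\le\ell\le N<k\le2N$. By (4), $V_{\sigma_{k+\ell}}(c^{k+\ell})-\eta$ is at most the smaller of $f_{c^{k+\ell}}(z^k)$ and $f_{c^{k+\ell}}(z^{k-\ell})$. These two values have means $v_k$ and $v_{k-\ell}$. Given the history up to time $k$, their difference is Gaussian with standard deviation $\tau\sqrt\ell\,\|w^k-w^{k-\ell}\|$. Since $\min\{a,b\}=(a+b-|a-b|)/2$,

$$
\tfrac13\tau\sqrt\ell\;\mathbb E\|w^k-w^{k-\ell}\|\le\eta+\tfrac12(v_k+v_{k-\ell})-v_{k+\ell}.
$$

Averaged over $k$, the right side telescopes to at most $\eta+3\Lambda^3\ell/N\le4\Lambda^6\tau^2\ell$. As $\|z-z'\|\le\|w-w'\|$ on $\mathcal F$,

$$
\mathbb E\|z^T-z^{T-\ell}\|\le12\Lambda^6\tau\sqrt\ell. \tag{5}
$$

Let $k_i=T-s_i^2/\tau^2$ for $0\le i<H$, and $k_H=T$. By (5) and Markov's inequality, except with probability $O(H/\Lambda)$, both $z^k$ and $c^k$ differ by at most $\Lambda^7s_i$ between times $k_i$ and $k_{i+1}$, for every $i$. Call this event $\mathcal E$. Define

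$$
\mathcal D_i=\{r:\ |w_r|\le\delta_i\ \text{ and }\ \min\{|\lambda_r|,|\mu_r|\}\le\delta_i\ \text{ at time }k_i\}.
$$

At a branch minimizer, $w_r\ne0$ forces one multiplier of pair $r$ to vanish. On $\mathcal E$, the multipliers change by at most $2\Lambda^8s_i$. Hence a pair outside $\mathcal D_i$ keeps its sign in $\{+,0,-\}$ and stays outside $\mathcal D_{i+1}$. A pair in $\mathcal D_i$ can be given one of five types at time $k_{i+1}$: outside $\mathcal D_{i+1}$ with one of three signs, or inside it with one of two multipliers small.

Condition on $T$ and the history up to time $k_i$. Fix an assignment of types, and let $S$ be the set it prescribes for $\mathcal D_{i+1}$. Let $X$ be spanned by the prescribed positive sides of the pairs outside $S$, and let $\tilde z$ minimize $f_{c^{k_{i+1}}}$ on $X$. Then $\tilde z$ does not depend on the tilt entries indexed by $S$.

Suppose that $\mathcal E$ and these types occur. Then $z^{k_{i+1}}$ lies within $\sqrt m\,\delta_{i+1}$ of $X$, and the gradient there is orthogonal to $X$. By A1, $\|z^{k_{i+1}}-\tilde z\|\le(1+\Lambda^2)\sqrt m\,\delta_{i+1}$. So each $c_r^{k_{i+1}}$, $r\in S$, lies within $\Lambda^4\delta_{i+1}=\Lambda^{-7}s_i$ of a number determined by $\tilde z$. The tilt entries are conditionally independent Gaussians with standard deviation at least $s_i/2$. This therefore has probability at most $\Lambda^{-2|S|}$.

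Put $u=\lfloor|\mathcal D_i|/\log_5\Lambda\rfloor+1$. There are $5^{|\mathcal D_i|}\le\Lambda^u$ assignments, so $\mathcal E\cap\{|\mathcal D_{i+1}|\ge u\}$ has probability at most $1/\Lambda$. Consequently $\mathcal D_H=\emptyset$ with probability $1-O(H/\Lambda)$.

In that case every positive side of $z^T$ exceeds $\delta_H$, so Step 2 is correct. If (2) failed, a biactive pair would have a multiplier below $-\delta_H$. Changing that sign of $\sigma_T$ would lower the value by at least $\delta_H^2/(2\Lambda)>\eta$, contrary to (4). $\square$

**3. Simulating local search by a convex function.** We next construct smooth convex functions whose B-stationary points are local optima of a prescribed discrete search. As in [12], the next state is written into a second register before control passes to it. From here on, $m$ is sufficiently large, all implied constants are absolute, and the parameter names of Section 2 are released.

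Let $h(v)$ equal $0$ for $v\le0$, $v^2/2$ on $[0,1]$, and $v-\frac12$ for $v\ge1$. Put $h_\gamma(v)=\gamma h(v/\gamma)$, so that $v^+-\gamma/2\le h_\gamma(v)\le v^+$.

A *block* is a set of at most $m$ pairs, each with a *slope* in $[1,m]$ and a positive *radius*. Writing $\kappa_p$ for the slope of the pair containing side $p$, set

$$
\Phi(z)=\sum_p\kappa_p\,(p+m^{11}p^-).
$$

A convex $C^1$ function $G$ on the block is *$R$-tame* if:

- $G\le\Phi+R$ everywhere, and $G\ge\Phi-R$ at feasible points;
- $\partial G/\partial p=\kappa_p$ at every feasible point where $p$ exceeds its radius.

By convexity, the partial derivatives of a tame function are bounded in magnitude by $m^{12}$.

Suppose that each $s\in\{\pm1\}^n$ has an $R$-tame function $G_s(z)$ on a common block, with $R\le m$ and an $L$-Lipschitz gradient. Suppose also that $s$ has a list of *neighbors* $s_1,\dots,s_\Delta$, padded with $s$ if necessary. Put $s_{\Delta+1}=s$. Enlarge the block by $N=2(n+\Delta)+1$ pairs, called *gates*, of slope $\kappa$ and radius $3m^{-2}$. Two disjoint $n$-tuples of gates are *registers*. A register *displays* $s$ if its values $w_r$ are nonzero and have sign vector $s$.

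LEMMA 3.1. *There is a function $F$ on the enlarged block with the following properties.*

(a) *$F$ is $(R+3)$-tame, and $\nabla F$ is $(L+m^{O(1)})$-Lipschitz.*

(b) *At any point, $(F,\nabla F)$ can be computed from the displayed strings, their neighbor lists, and the values and gradients of the functions $G$ of these strings and neighbors.*

(c) *Suppose a point is B-stationary for $(F,\tilde c)$, where $|\tilde c_r|\le\kappa/2$ on the gates. Then some register displays a string $s$ with all $|w_r|\ge m^{-11}$, and*

$$
G_s(z)\le G_{s_l}(z)+m^{-8}\quad\forall l,\qquad\quad\nabla_zF\in\operatorname{conv}\{\nabla G_{s_l}(z):1\le l\le\Delta+1\}. \tag{6}
$$

*Proof.* Let $\eta=m^{-8}/(32N)$ and $B=8(R+2)/\eta$. Measure the gate variables in units of $2\eta/\kappa$. Index the registers by $\pi\in\{0,1\}$. Each register has $\Delta$ further gates, with sides $\mathrm{stay}_{\pi,l}$ and $\mathrm{go}_{\pi,l}$. The last gate has sides $p_0,p_1$.

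For each triple $(\pi,s,k)$ with $1\le k\le\Delta+1$, define two sets of sides.

- The *barred* sides are those of register $\pi$ that disagree with $s$, the sides $\mathrm{go}_{\pi,l}$ for $l<k$, and $\mathrm{stay}_{\pi,k}$ if $k\le\Delta$.
- If $k\le\Delta$, the *pushed* sides are those of register $1-\pi$ that agree with $s_k$, and all $\mathrm{stay}_{1-\pi,l}$. If $k=\Delta+1$, the only pushed side is $p_\pi$.

Obtain $\tilde\Phi$ from $\Phi$, on the original block, by replacing each $\kappa_pm^{11}p^-$ with $h_{1/m}(-\kappa_pm^{11}p)$. Then $\Phi-1\le\tilde\Phi\le\Phi$, and $\tilde\Phi=\Phi$ at feasible points. With $r$ ranging over register $\pi$, put

$$
A_\pi=-18Bp_{1-\pi}+16\sum_rh(1-x_r-y_r).
$$

The *pieces of mode $\pi$* are the convex functions

$$
\begin{aligned}
V_{\pi,s,k}&=A_\pi+\frac{G_{s_k}(z)}{\eta}+16N\,\mathbf 1_{k\le\Delta}-B\sum_{p\text{ barred}}p+16\sum_{p\text{ pushed}}h(1-p),\\
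W_{\pi,r}&=A_\pi+\frac{\tilde\Phi(z)+R+2}{\eta}-\frac B2(x_r+y_r)+\sum_{\text{gate sides }p}h(-Bp).
\end{aligned}
$$

Let $\operatorname{smax}(v)$ be the maximum of $\alpha^Tv+\frac12(1-\|\alpha\|^2)$ over probability vectors $\alpha$. It is convex and nondecreasing, and lies between $\max v$ and $\max v+\frac12$. Its gradient, the vector of *weights*, is the projection of $v$ onto the simplex. An entry at least $1$ below the maximum has weight zero, and we call it *inactive*. Define

$$
F=\eta\Big(2\sum_{\text{gate sides }p}p+\operatorname{smax}(\text{all pieces})\Big).
$$

(b) If register $\pi$ does not display $s$, then for some $r$ the barred side of pair $r$ is at least $(x_r+y_r)/2$. Using $h(-Bp)\ge Bp^--\frac12$ and $h(1-p)\le\frac12+p^-$, we get

$$
V_{\pi,s,k}-W_{\pi,r}\le25N-1/\eta\le-2.
$$

So near any point only the pieces $W$ and the pieces of displayed strings matter. There are at most $N+1$ of them.

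(a) These pieces have gradients of size $m^{O(1)}$, and the weights are a $1$-Lipschitz function of their values. This gives the Lipschitz bound. Every piece is at most $(\Phi(z)+R+2)/\eta+24N+19B\sum p^-$, the sum being over gate sides. Since $10B\le m^{11}$, this gives the upper bound required for tameness.

At a feasible point, some piece $V_{\pi,s,k}$ has $p_{1-\pi}=0$ and all barred sides zero. Its value is at least $(\Phi(z)-R)/\eta$, which gives the lower bound. A piece with a negative linear term in a gate side $p\ge\frac12$ has value at most $(\Phi(z)+R+3)/\eta-B/4$. Thus, at feasible points,

$$
\text{a piece with a negative linear term in a gate side }p\ge\tfrac12\text{ is inactive.} \tag{7}
$$

Since $h(1-p)=0$ for $p\ge1$, (7) gives the derivative condition on the gates. On the original block, $\nabla_zF$ is an average of $\nabla\tilde\Phi$ and gradients of the $G_s$, so the condition is inherited.

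(c) Let the *pull* on a gate side $p$ be $-\partial\operatorname{smax}/\partial p$. Every piece contributes nonnegatively to it. By (2) and the bound on $\tilde c$,

$$
\text{a positive side has pull}\ge1,\qquad\text{a side whose partner is zero has pull}\le3. \tag{8}
$$

Choose $\pi$ with $p_{1-\pi}=0$. By (8) for $p_\pi$, mode $1-\pi$ has total weight at most $1/(6B)$. It therefore contributes at most $1/3$ to the pull on any side other than $p_0,p_1$. The term $A_\pi$ and (8) give $x_r+y_r\ge\frac12$ throughout register $\pi$. So this register displays some $s$, with $|w_r|\ge\eta/\kappa\ge m^{-11}$ in the original units. By (7), all pieces of mode $\pi$ other than the $V_{\pi,s,l}$ are inactive.

Let $k$ be the first $l$ with $\mathrm{go}_{\pi,l}>0$, or $\Delta+1$ if there is none. Apply (8) to $\mathrm{stay}_{\pi,l}$ for $l<k$, and to $\mathrm{go}_{\pi,k}$ if $k\le\Delta$. The pieces $V_{\pi,s,l}$ with $l\ne k$ then have total weight at most $3\Delta/B$. Hence $V_{\pi,s,k}$ has weight at least $\frac12$, and its barred sides are zero.

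The partner of each side pushed by this piece is zero. For $k=\Delta+1$ this is the choice of $\pi$. For $k\le\Delta$, the pull on the partner is at most $1/3+48\Delta/B<1$. By (8), each pushed side is therefore at least $\frac12$.

Suppose $k\le\Delta$. By (7), the only piece of mode $1-\pi$ that could have positive weight is $V_{1-\pi,s_k,\Delta+1}$. It is at most $G_{s_k}/\eta+8n+8\le V_{\pi,s,k}-1$, so it too is inactive. The pull on $p_\pi$ is now at most $48/B$, whence $p_\pi=0$. But the pull on $p_{1-\pi}$ is $18B$, contrary to (8).

Thus $k=\Delta+1$ and $p_\pi\ge\frac12$. By (7), mode $1-\pi$ is inactive, which proves the inclusion in (6). Finally, suppose $G_{s_l}<G_s-m^{-8}$. Then $V_{\pi,s,l}-V_{\pi,s,\Delta+1}\le-32N+24N$, so $V_{\pi,s,l}$ is inactive. The side $\mathrm{stay}_{\pi,l}$ has no pull and is zero. But the pull on $\mathrm{go}_{\pi,l}$ is at least $B/2$, again contrary to (8). $\square$

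**4. A lower bound for all algorithms.** The hard function implements a counter with $J$ digits. A digit advances only after the next lower digit has run through its $K$ values. Lower digits operate at ever smaller scales, where the tilt would swamp them. Each digit therefore stores an estimate of the tilt and subtracts it on the pairs that it hands down.

An algorithm could try to stop the counter by storing a false estimate. To prevent this, a random sign vector attached to each estimate decides which pairs are checked and which are handed down. Drawing a challenge from a hash of the commitment is the device of Fiat and Shamir [8]. The final counting step is the usual hidden-chain argument; see, e.g., [4].

Set

$$
\theta=\ln m,\quad Q=2\lceil\theta^3\rceil,\quad J=\Big\lfloor\frac{\theta}{4\ln Q}\Big\rfloor,\quad K=Q^J,\quad\ell=\lceil\theta^2\rceil,\quad\gamma=m^{-2},\quad M=m^5.
$$

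For $j=1,\dots,J$, set

$$
D_j=Q^{4J-2j},\quad\nu_j=Q^2D_j^{-1/2},\quad t_j=Q^{-3}D_j^{-1/2},\quad\kappa_1=1,\quad\kappa_{j+1}=1/(4\nu_j).
$$

Then $K^2\le D_j\le m/Q^2$, $\nu_j\le\frac14$, and $t_j\ge1/m$. Draw independent uniform *labels* $L_1,\dots,L_{K^J}\in\{\pm1\}^\ell$.

*Machines and states.* A *machine* of level $j$ is a function built by Lemma 3.1, recursively from level $J$ to level $1$. We drop the subscript $j$ where possible. Its block consists of:

- $D$ *carriers*, of slope $1$ and radius $3$, split into equal halves $I'$ and $I''$;
- $\ell$ *outputs* and $N_j$ gates, of slope $\kappa_j$ and radius $3\gamma$.

Let $\mathcal G=\{-1,-1+1/M,\dots,1\}^D$. A machine has an integer *base* $P$ and its own table of independent uniform vectors $\xi(a)\in\{\pm1\}^D$, $a\in\mathcal G$. Carrier $r$ is *open* for $a$ if $\xi_r(a)=1$, and *closed* otherwise. Write $\hat a$ for the vector with entries $\xi_r(a)a_r$.

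A *state* is a tuple $s=(k,L,a^\circ,a,b,i,g)$ satisfying the following conditions.

- $k\in\{0,\dots,K\}$. The *position* of $s$ is $P+kK^{J-j}$. If $k\ge1$, then $L$ is the label of this position. If $k=0$, then $L=(1,\dots,1)$.
- $a^\circ,a,b\in\mathcal G$, and $b_r=a_r$ whenever $r$ is closed for $a$.
- $i\in\{0,\dots,M+1\}$, and $g=(g^1,\dots,g^Q)$ with $g^q\in\{\pm1\}^\ell$.

Here $a^\circ$ and $a$ are the previous and current estimates of the tilt, and $b$ is a proposed correction. The clock $i$ runs the changeover from $a^\circ$ to $a$. With $\tau=\min\{i/M,1\}$ and $d=(1+\|b-a\|^2)^{1/2}$, put

$$
\begin{aligned}
U(s)&=b+(1-\tau)\hat a^\circ+\tau\hat a,\\
E(s)&=\tfrac12\|b\|^2+(1-\tau)\big(\langle a^\circ,\hat a^\circ\rangle+\theta\|a-a^\circ\|+44\theta^2\big)+\tau\langle a,\hat a\rangle\\
&\qquad+4\theta(2-\tau)d-\mathbf 1_{i=M+1}-2k.
\end{aligned}
$$

States with $k=K$ have no neighbors. For $k<K$, let $L^+$ be the label of position $P+(k+1)K^{J-j}$. The neighbors are given by these moves:

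- **M1.** Change one open entry of $b$ by $\pm1/M$, staying in $\mathcal G$.
- **M2.** If $i\le M$, increase $i$ by one.
- **M3.** If $i=M+1$, change one sign of $g$.
- **M4.** If $i=M+1$ and $d>23\theta$, replace $(a^\circ,a,b,i)$ by $(a,b,b,0)$.
- **M5.** If $i=M+1$, and either $j=J$ or some $g^q=L^+$, replace $(k,L,i)$ by $(k+1,L^+,M)$.

Encode tuples field by field as strings of length $O(D\log m)$. Then $N_j=O(D_j\log m)$.

*Children.* Call a carrier *eligible* if it is closed for $a$ and $|a_r|\le\frac12$. Suppose that $j<J$, $k<K$, $i=M+1$, and each half has at least $D/5$ eligible carriers. Then $s$ has $Q$ *children* $F_1,\dots,F_Q$. These are machines of level $j+1$ whose base is the position of $s$, with a separate machine for each triple $(k,a,q)$. In a fixed order, we assign them disjoint blocks of eligible carriers. Their carriers come from $I'$, and their outputs and gates come from $I''$. There is room because $D_j=Q^2D_{j+1}$. Note that $U_r(s)=0$ on assigned carriers. All other states have no children.

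*The functions $G_s$.* Let $T_r=3t$ on $I'$ and $T_r=3\gamma t$ on $I''$. Define

$$
\varphi_r(v)=v-h_\gamma(v-T_r)+h_\gamma(-v-T_r),\qquad\psi_r(v)=h_\gamma(|v|-T_r).
$$

Both $|\varphi_r(v)|$ and $|v|-\psi_r(v)$ lie in $[0,T_r+\gamma]$. Set

$$
\omega_r=a'_r\varphi_r+(1-\rho_r)\psi_r.
$$

Here $\rho_r$ is $0$ if $r$ is unassigned, $\nu$ if it is a child's carrier, and $\frac14$ if it is a child's output or gate. We take $a'_r=a_r$, except on the outputs of child $q$, where $a'_r=a_r-g^q_r/32$. Since $|a_r'|\le1-\rho_r$, the function $\omega_r$ is convex. Its derivative is $2m^2$-Lipschitz, equals $a'_r$ on $[-T_r,T_r]$, and equals $\pm(1-\rho_r)$ for $\pm v\ge T_r+\gamma$.

Let $z_q$ denote the variables of child $q$, and $L(r)$ the entry of $L$ for output $r$. Define

$$
G_s(z)=E(s)+\sum_{\text{carriers}}\omega_r(w_r-U_r(s))+\kappa\sum_{\text{outputs}}h_\gamma\big(|w_r-2\gamma L(r)|\big)+\nu t\sum_qF_q(z_q/t). \tag{9}
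$$

Fix a state $s^*$ with $k=i=0$ and $a^\circ=a=b=0$. A string that does not encode a state is given the function $G_{s^*}+1$ and the single neighbor $s^*$.

We check by induction that level-$j$ machines are $QD_j$-tame. After the scaling in (9), a child has slope $\rho_r$ and radius $T_r$ on pair $r$, so the slopes on each carrier add up to $1$. The tameness constants of the children contribute at most $Q\nu t\cdot QD_{j+1}=1/Q$. Also $|U_r|\le2$ and $|E|=O(D)$. Hence $G_s$ is $O(D)$-tame, and Lemma 3.1 yields a $QD$-tame machine $F$.

The same estimates compare $G_s$ with the function obtained by treating $s$ as childless. At feasible points,

$$
\text{removing the children changes }G_s\text{ by }O(D\nu t+D\gamma+1/Q)\le\tfrac18. \tag{10}
$$

The scaling multiplies the Lipschitz constant of a child's gradient by $\nu/t=Q^5$, and each level adds $m^{O(1)}$. Since $Q^{5J}\le m^{5/4}$, a level-1 machine has an $m^{O(1)}$-Lipschitz gradient. Its block has at most $m$ pairs. Let $F$ be a level-1 machine with base $0$, and set

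$$
f(z)=mF(z)+\|z\|^2/(2m^2),\qquad z\in\mathbb R^{2m}. \tag{11}
$$

For all labels and tables, $f$ satisfies A1 with $\Lambda=m^{C_0}$, where $C_0$ is an absolute constant.

*Evaluation.* By Lemma 3.1(b), a machine is evaluated by examining at most two displayed strings. For each, we first test its label. If the test passes, we *consult* $\xi(a^\circ)$ and $\xi(a)$. If the string is a state, we form its neighbor list and evaluate at most $Q$ children. Forming the list requires at most $Q$ tests against $L^+$ when $j<J$, and may require reading $L^+$ when $j=J$. One evaluation of $f$ visits at most $(2Q)^J\le m$ machines.

Each machine has a *nominal tilt* $c^*$ on its carriers. It is $c/m$ at level $1$, and a child inherits the entries $(c_r^*-a_r)/\nu$. Let $\bar c$ be $c^*$ clipped entrywise to $[-1,1]$. Call $\xi(a)$ *typical* if, with $e=\bar c-a$,

$$
|\langle e,\hat a\rangle|\le\theta\|e\|,\qquad\Big|\sum_r\xi_r(a)e_r^2\Big|\le2\theta\|e\|,\qquad\Big|\sum_{r\in I}\xi_r(a)\Big|\le\theta\sqrt D\quad(I=I',I''). \tag{12}
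$$

For fixed $\bar c$ and $a$, Hoeffding's inequality bounds the probability that (12) fails by $8\exp(-\theta^2/2)$.

LEMMA 4.1. *Let $F$ be a level-$j$ machine, and let $z$ be B-stationary for $(F,\tilde c)$. Assume the following.*

(i) *$|\tilde c_r|\le\kappa_j/2$ on outputs and gates.*

(ii) *On carriers, $w_r(c^*_r-\tilde c_r)\ge0$. For some $\beta\in[0,m^{-3}]$, $c^*_r-\tilde c_r=\beta w_r$ whenever $|w_r|\le3$.*

(iii) *At most $D_j/100$ carriers have $|c_r^*|>\frac14$.*

(iv) *For some $z'$ with $\|z'-z\|_\infty<m^{-11-(J-j)}$, all table entries consulted in evaluating $F$ at $z'$, including those of descendants, are typical.*

*Then at $z'$ a register displays a state with $k=K$. Its label $L$ satisfies $\gamma\le L(r)w_r\le3\gamma$ on the outputs of $z$.*

*Proof.* We use downward induction on $j$. Let $s$ be given by Lemma 3.1(c). It is also displayed at $z'$. By (6), it is a state, so $\xi(a^\circ)$ and $\xi(a)$ are typical by (iv). If $k=K$, then (6), (9), and (i) give $|w_r-2\gamma L(r)|\le\gamma/2$ on the outputs, as required. We suppose $k<K$ and derive a contradiction.

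*Step 1: three moves always improve.* If $i=M$, then M2 lowers $G_s(z)$ by at least $7/8$, by (10). Move M5 lowers $E$ by $1$ and changes the output term by at most $4\kappa\gamma\ell\le1/8$, so it lowers $G_s(z)$ by at least $3/4$.

Move M4 leaves $U$ unchanged. Replacing $a$ by $b$ in the $\omega_r$ costs at most $4t\sqrt D\|b-a\|\le d$. So M4 changes $G_s(z)$ by at most

$$
(\theta d+44\theta^2+8\theta-4\theta d+1)+d+\tfrac18\le45\theta^2-2\theta d\le-\theta^2.
$$

By (6), $i\ne M$ and neither M4 nor M5 is available. Every neighbor therefore has the same $a$ and the same children as $s$, and its vector $U$ differs from $U(s)$ by at most $2/M$ in each entry.

*Step 2: $d$ controls the error of the estimate.* On an unassigned carrier, let $u_r=\omega_r'(w_r-U_r(s))\in[-1,1]$. The functions in (6) depend on this pair only through $w_r$. So (2) makes $\tilde c_r$ an average of their derivatives, and $|\tilde c_r-u_r|\le4m^{-3}$.

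If $|w_r|\le3$, then (ii) gives $|\tilde c_r-\bar c_r|\le3m^{-3}$. Otherwise tameness gives $\tilde c_r=\operatorname{sign}w_r$, and (ii) gives $\bar c_r=\tilde c_r$. Thus

$$
|u_r-\bar c_r|\le7m^{-3}\quad\text{on unassigned carriers.} \tag{13}
$$

For open $r$, move M1 changes $G_s(z)$ by at most $\pm\chi_r/M+2m^2/M^2$, where

$$
\chi_r=b_r-u_r+4\theta(2-\tau)(b_r-a_r)/d.
$$

If $b_r=\pm1$, then $\pm\chi_r\ge0$ automatically. Hence (6) gives $|\chi_r|\le3m^{-3}$ in every case. By (13), $\|(b-\bar c)_{\rm open}\|\le8\theta+1$.

Let $e=\bar c-a$. The second inequality in (12) gives $\|e_{\rm open}\|^2\ge\frac12\|e\|^2-\theta\|e\|$. Therefore

$$
\|e\|\le2\|e_{\rm open}\|+4\theta\le2d+21\theta. \tag{14}
$$

*Step 3: the clock cannot stall.* Suppose $i<M$, so that all carriers are unassigned. Move M2 changes $G_s(z)$ by at most $Y/M+4m^2D/M^2$, where

$$
Y=\langle u-a^\circ,\hat a^\circ\rangle-\langle u-a,\hat a\rangle-\theta\|a-a^\circ\|-44\theta^2-4\theta d.
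$$

By (13), replacing $u$ with $\bar c$ changes $Y$ by at most $1$. Apply the first inequality of (12) to both $a^\circ$ and $a$, and use $\|\bar c-a^\circ\|\le\|e\|+\|a-a^\circ\|$. With (14), this gives

$$
Y\le1+2\theta\|e\|-44\theta^2-4\theta d\le1-2\theta^2\le-1.
$$

The change is then at most $-m^{-5}+4m^{-7}$, contrary to (6). So $i=M+1$. If $j=J$, then M5 is available, a contradiction. Assume now that $j<J$.

*Step 4: some child satisfies the hypotheses.* Since M4 is unavailable, $d\le23\theta$, and (14) gives $\|e\|\le67\theta$. Call a carrier *faulty* if $|e_r|>1/16$. There are at most $(16\cdot67\theta)^2<Q$ faulty carriers. By (12) and (iii), each half has at least

$$
D/4-\theta\sqrt D-D/100-Q\ge D/5
$$

eligible carriers. So the children exist, and some child $q$ has no faulty output or gate. Note that $c_r^*=\bar c_r$ for every eligible carrier that is not faulty, since then $|\bar c_r|<1$.

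All functions in (6) have the same children. Hence $z_q/t$ is B-stationary for $F_q$ with the tilt $(\tilde c_r-\bar\omega_r')/\nu$, where $\bar\omega_r'$ is an average of their derivatives $\omega_r'(w_r)$.

On the child's carriers, $\bar\omega'_r=a_r$ if $|w_r|\le3t$, and $w_r(\bar\omega'_r-a_r)\ge0$ always. So (ii) holds for the child with $\beta t/\nu$ in place of $\beta$.

An entry of the child's nominal tilt can exceed $\frac14$ in magnitude only if $|e_r|>\nu/4$. There are at most $Q/\nu^2=D_{j+1}/Q$ such entries, which gives (iii). Hypothesis (iv) is inherited because $t\ge1/m$.

To verify (i), let $r$ be an output or gate of the child. If $|w_r|>T_r$, then the child's tameness and (ii) would give

$$
\tfrac14=\operatorname{sign}(w_r)(\tilde c_r-\bar\omega'_r)\le|c_r^*-a_r|+\tfrac1{32}\le\tfrac3{32}.
$$

So $|w_r|\le T_r$, and $|\tilde c_r-\bar\omega_r'|\le\frac3{32}+\beta T_r\le\frac18=\nu\kappa_{j+1}/2$. This is (i).

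*Step 5: the counter advances.* By induction, child $q$ is in a state with $k=K$, whose label is $L^+$. In the parent's units, its outputs satisfy $\gamma t\le L^+(r)w_r\le T_r$. If $g_r^q\ne L^+(r)$ for some $r$, then M3 lowers $G_s(z)$ by at least $\gamma t/16>m^{-8}$, contrary to (6). Hence $g^q=L^+$. Then M5 is available, contrary to Step 1. $\square$

THEOREM 4.2. *There is an absolute constant $C_0$ such that, for all sufficiently large $m$, there is a distribution on functions satisfying A1 with $\Lambda=m^{C_0}$ that has the following property. Under A2, every randomized algorithm making at most*

$$
m^{\ln m/(50\ln\ln m)}
$$

*evaluations outputs a branch containing a B-stationary point of MPEC (1) with probability $o(1)$, uniformly over algorithms. In particular, each such algorithm fails with probability $1-o(1)$ on some fixed $f$.*

*Proof.* Take $f$ from (11). We have

$$
\ln K^J=J^2\ln Q=(1+o(1))\frac{\theta^2}{48\ln\theta},
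$$

so the stated budget is at most $K^J/2$. With probability $1-o(1)$, $\|c\|_\infty\le m/4$. Extend the algorithm by $m^{O(1)}$ projected gradient steps on its output branch, obtaining a point $z'$ within $m^{-11-J}$ of the branch minimizer $z$. Then evaluate $f$ at $z'$. The extended algorithm makes at most $K^J$ evaluations.

When a table entry is first consulted, it is independent of $c$ and of everything consulted earlier. Those data, with the labels and the algorithm's coins, determine its argument and the machine's nominal tilt. So the probability that some consulted entry is atypical is at most $32mK^J\exp(-\theta^2/2)=o(1)$.

Next consider a modified oracle that, in evaluation number $v$, answers "no" to every test against a label $L_p$ with $p\ge v$. By induction on the level, every displayed state that it accepts in this evaluation has position below $v$. So it reads only labels $L_p$ with $p\le v$. The $v$th query point and the strings tested in that evaluation are therefore independent of $(L_p)_{p\ge v}$.

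Each forced answer is thus wrong with probability $2^{-\ell}$. The true and modified runs agree except with probability $O(mQK^J2^{-\ell})=o(1)$. When they agree, no test against $L_{K^J}$ succeeds. In particular, no register of the level-1 machine displays a state with $k=K$ at $z'$.

Assume that none of these exceptional events occurs, and suppose that the output branch contains a B-stationary point. This point is $z$. By (11), it is B-stationary for $(F,\tilde c)$ with $\tilde c=c/m-m^{-3}w$. Hypotheses (ii)–(iv) of Lemma 4.1 hold.

On an output or gate, $|w_r|>3\gamma$ would give $1=\operatorname{sign}(w_r)\tilde c_r\le\frac14$ by tameness. So $|w_r|\le3\gamma$ and $|\tilde c_r|\le\frac12$, which is (i). Lemma 4.1 now shows that a state with $k=K$ is displayed at $z'$, a contradiction. $\square$

A one-pair example shows what the tilt does and does not provide. Let $f(x,y)=\frac12x^2+\frac12(y-1)^2$. At $c=0$ the origin has multipliers $(0,-1)$, so it is M-stationary but not B-stationary, as in [10]. For $c>0$ it is replaced by the B-stationary point $(c,0)$, which lies within $\delta$ of the origin only with probability $O(\delta)$. For (11), by contrast, the signs of some pairs record the tilt on other pairs and cancel it there. This happens at $\Theta(\log m/\log\log m)$ successive scales, and Theorem 2.1 shows that the resulting exponent has the best possible order.

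The lower bound is asymptotic, uses nonquadratic functions, and concerns tilts of $x-y$. Theorem 2.1 also applies when $x$ and $y$ are tilted independently, since the tilt of $x+y$ can be absorbed into $f$. We have not proved a matching lower bound for that model or for quadratic $f$.
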